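\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{When Does Adaptive Depth Pay? Sharp Sample and Compute Laws for Early-Exit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An early-exit network stops working on an input as soon as one of its gates fires. This paper determines, up to constant factors, how much data such ReLU networks need and how much computation they can save.
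\textbf{(1) Generalization Law:} For every distribution of the exit cost $C$, the worst-case generalization gap and the minimax excess risk of real-weight networks have order $\inf_\tau\{P(C>\tau)+n^{-1/2}\int_0^\tau\sqrt{P(C>t)}\,dt\}$. The effective depth is therefore $\sum_k\sqrt{P(D\ge k)}$, where $D$ is the exit layer.
\textbf{(2) Cube-Root Rate:} Learning at average cost $T$ takes $\Theta(T^2/\epsilon^3)$ samples, even when the exit entropy tends to zero.
\textbf{(3) Compute Law:} For smooth classification under a margin condition, we find the least average cost of excess risk $\epsilon$ for every number $K$ of exits, with real or with quantized weights. Using $K$ exits multiplies the exponent of the error-versus-compute curve by exactly $1+\beta+\dots+\beta^{K-1}$, for an explicit $\beta$. Confidence thresholds attain this exponent, and no router improves on it. When $\beta>1$, any accuracy is available at bounded average cost, while every static network needs cost polynomial in $1/\epsilon$.
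\textbf{(4) Number of Exits:} For $\beta\ne1$, $(1+o(1))\ln\ln(1/\epsilon)/|\ln\beta|$ exits are necessary and sufficient for the full gain.
\textbf{(5) Learned Routing:} One selection rule, told neither the smoothness nor the margin, attains the optimal sample size and the optimal inference cost together.
\end{abstract}

\section{Introduction}

Early-exit networks attach classifiers to intermediate layers and release each input at the first classifier that is trusted on it \cite{branchynet,bolukbasi,calm}. They are budgeted by their average cost. This suggests two hopes. Such a network might learn from as little data as a static network of the same average cost, and it might be as accurate as a much larger one.

\textbf{The Theoretical Gap.} Guo, Wu and Yiu \cite{gwy} recently put these hopes in quantitative form. They propose that the expected exit depth $\E[D]$ and the exit entropy $H(D)$ replace the maximal depth in the sample complexity. They also argue for an advantage over fixed depth by comparing two upper bounds. Two questions remain. Which statistic of the exit distribution really controls generalization? And does early exit beat \textit{every} static network, and by how much? Both call for lower bounds, and the second calls for lower bounds that hold for all architectures and all routers.

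\textbf{Key Insight.} An input that leaves at cost $t$ has been seen only by a network of size $t$. An early-exit network is thus a nested sequence of partial classifiers of known capacity. This sequence can be used as a chain, in which each link is charged only for the inputs that reach it. The same fact limits speed: a region whose labels carry $m$ bits cannot be released until the evaluated part of the network can hold $m$ bits.

\textbf{Contributions.} There are five results.

\textit{(1) A Sharp Generalization Law.} We bound the gap uniformly over all ReLU early-exit networks, with backbone, heads and gates trained on the same sample. The bound is computed from the observed exit costs and has no logarithmic factor. For every exit distribution it is optimal among all learners (\S\ref{sec:upper}, \S\ref{sec:lower}).

\textit{(2) The Sample Complexity of Average Cost.} The minimax rate at average cost $T$ is $(T^2/n)^{1/3}$. So bounded $\E[D]$ and $H(D)$ do not give the $1/\epsilon^2$ sample complexity proposed in \cite{gwy} (\S\ref{sec:sample}).

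\textit{(3) The Exact Advantage of Early Exit.} In the standard nonparametric model of classification, we determine the optimal average cost for each number of exits. Every additional exit gives a polynomial gain (\S\ref{sec:advantage}).

\textit{(4) The Number of Exits Needed.} It is doubly logarithmic in $1/\epsilon$, and we identify the leading constant (\S\ref{sec:exits}).

\textit{(5) Simultaneous Optimality.} The optimal cost can be reached from data, with the minimax number of samples (\S\ref{sec:learned}).

\section{Preliminaries}

\subsection{Notation and Setup}

The sample consists of $n$ independent draws from a distribution $P$ on $\R^d\times\{-1,1\}$, and $P_n$ is its empirical measure. Write $L(h)=P(h(X)\ne Y)$ and $\hat L(h)=P_n(h(X)\ne Y)$. With $f(x)=\E[Y\mid X=x]$, the excess risk over the Bayes classifier is
\[
R(h)=\E\big[\,|f(X)|\,\mathbf 1\{h(X)\ne\sgn f(X)\}\big].
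\]
We set $\sgn0=1$ and $\sigma(u)=\max(u,0)$.

\begin{definition}[Early-Exit Network]
A network is a list of units. Each unit computes an affine function of some input coordinates and some earlier units, optionally followed by $\sigma$. In a $K$-exit network $h$, the list is cut into $K$ consecutive blocks. Each block contains a \emph{head} unit, and each block but the last contains a \emph{gate} unit. The exit $D(x)$ is the first block whose gate is nonnegative, or $K$ if there is none. The output $h(x)$ is the sign of the head of block $D(x)$.

The \emph{cost} $C_h(x)$ is $d$ plus the number of weights and biases in blocks $1,\dots,D(x)$, counting one bias for every unit. The \emph{size} $|h|$ is the same count over all blocks.
\end{definition}

Widths, depths and skip connections are unrestricted. Blocks may reuse all earlier features, and gates may be arbitrary subnetworks. The case $K=1$ is a static network.

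We consider two weight models. In the \textit{real} model, weights and biases are arbitrary. In the \textit{quantized} model, they lie in a fixed finite set containing $0,\pm\frac12,\pm1,\pm2$, such as the values of a floating-point format. Arithmetic is exact in both. Define
\[
\begin{array}{lllll}
\text{real:}&\kappa=2,&\ell(m)=1,&V(t)=t^2,&\psi(m)=\sqrt m,\\[2pt]
\text{quantized:}&\kappa=1,&\ell(m)=\ln(em),&V(t)=t\ln(et),&\psi(m)=m/\ln(em).
\end{array}
\]
In both cases $\psi(m)=m^{1/\kappa}/\ell(m)$. As recalled below, $V(t)$ is the number of bits that size $t$ can hold, and $\psi(m)$ is the size needed to hold $m$ bits.

The letters $A$ and $a$ denote large and small positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Sections \ref{sec:upper}--\ref{sec:sample} use the real model, and their constants are universal. All classes below are countable unions of semialgebraic families, and we omit the routine discussion of measurability.

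\subsection{The Exit Integral: The Key Complexity Measure}

\begin{definition}[Exit Integral]
Let $q(t)=\Pr(Z>t)$ be the tail of a random variable $Z\ge1$. Set
\begin{equation}\label{eq:gamma}
\Gamma_n(q)=\inf_{\tau\ge0}\Big\{q(\tau)+\frac1{\sqrt n}\int_0^\tau\sqrt{q(t)}\,dt\Big\}.
\end{equation}
For a network $h$, write $q_h(t)=P(C_h>t)$ and $\hat q_h(t)=P_n(C_h>t)$.
\end{definition}

We have $n^{-1/2}\le\Gamma_n\le1$. The functional is increasing in $q$. Replacing $Z$ by $\lambda Z$ with $\lambda\ge1$ multiplies it by at most $\lambda$.

\begin{lemma}[Critical Cost]\label{lem:critical}
Let $\tau_n=\inf\{t>0:q(t)\le t^2/n\}$ and $\Gamma_n'=n^{-1/2}\int_0^{\tau_n}\sqrt q$. Then $\tau_n\ge1$ and
\[
q(\tau_n)\le\tau_n^2/n\le\Pr(Z\ge\tau_n),\qquad \tau_n^2/n\le\Gamma_n'\le\Gamma_n\le2\Gamma_n'.
\]
\end{lemma}

\begin{proof}
Since $q=1$ on $[0,1)$, we have $\tau_n\ge1$. Right continuity gives $q(\tau_n)\le\tau_n^2/n$. Monotonicity gives $q(t)\ge\tau_n^2/n$ for all $t<\tau_n$. This proves the first chain and $\tau_n^2/n\le\Gamma_n'$. Taking $\tau=\tau_n$ in \eqref{eq:gamma} gives $\Gamma_n\le2\Gamma_n'$.

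For $\tau\ge\tau_n$ the braces in \eqref{eq:gamma} are at least $\Gamma_n'$. For $\tau<\tau_n$ the same holds, because $n^{-1/2}\int_\tau^{\tau_n}\sqrt q\le\tau_n\sqrt{q(\tau)/n}\le q(\tau)$.
\end{proof}

\subsection{Classical Bounds and Their Limitations}

Real networks of size $t$ have VC dimension of order $t^2$ \cite{gj,bmm,bhlm}. The resulting gap bound $|h|/\sqrt n$ ignores the exits. One can do better by cutting off a network of average cost $T$ at cost $T/\epsilon$, which gives $O(T^2/\epsilon^4)$ samples. Table~\ref{tab:compare} compares these bounds with ours.

\begin{table}[t]
\caption{Static Theory and the Results of This Paper ($M$ and $\gamma_K$ are defined in \eqref{eq:params})}
\label{tab:compare}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Quantity}&\textbf{From static theory}&\textbf{Here}\\
\midrule
Generalization gap&$O(|h|/\sqrt n)$&$\Theta(\Gamma_n(q_h))$\\
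Samples at average cost $T$&$O(T^2/\epsilon^4)$&$\Theta(T^2/\epsilon^3)$\\
Average cost with $K$ exits&$O(\psi(M))$&$\Theta(\psi(M^{\gamma_K}))$\\
\bottomrule
\end{tabular}
\end{table}

We use four published results.

\textbf{(F1) Sign Patterns} (Warren's theorem; see \cite{gj}). Any $N\ge w$ real polynomials of degree at most $t$ in $w$ variables take at most $(8etN/w)^w$ sign vectors in $\{-1,0,1\}^N$.

\textbf{(F2) Local Deviations} (\cite[Cor.~5.1]{cck} combined with Talagrand's inequality \cite{bousquet}). Let $\xi\ge e$ and $v\ge1$. Suppose that, for every probability measure $\mu$ and every $\rho\in(0,1]$, a class of events has a $\rho$-net of size at most $(\xi/\rho)^v$ in the distance $\mu(E\triangle E')$. Let $\nu\in(0,1]$, $u>0$ and $w=v\ln(\xi/\nu)+u$. Then, with probability at least $1-e^{-u}$,
\[
\sup_{E:\,PE\le\nu}|P_nE-PE|\le A\big(\sqrt{\nu w/n}+w/n\big).
\]

\textbf{(F3) Relative Deviations} \cite[Thm.~5.1]{bbl}. Suppose a class of events has at most $\Pi$ traces on any $2n$ points, and let $\eta^2=4\ln(8\Pi/\delta)/n$. With probability at least $1-\delta$, every event in the class satisfies $|P_nE-PE|\le\eta\sqrt{\max(PE,P_nE)}$. Consequently $|P_nE-PE|\le\eta\sqrt{P_nE}+\eta^2$, and each of $PE$ and $P_nE$ is at most twice the other plus $2\eta^2$.

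\textbf{(F4) Circuit Synthesis} \cite{lupanov}. Every Boolean function of $k\ge1$ bits has a circuit with $O(2^k/k)$ gates of fan-in two.

The next three lemmas adapt standard arguments to our setting. For an integer $t\ge1$, the \textit{truncation} $h^t$ equals $h$ where $C_h\le t$ and equals $0$ elsewhere. Let $\cH_t$ be the class of all $h^t$, over networks of every size.

\begin{lemma}[Capacity of a Prefix; after \cite{gj,dudley}]\label{lem:capacity}
In the real model, $\cH_t$ has at most $(2^tm)^{At}$ restrictions to any $m$ points. For every $\mu$ and $\rho\in(0,1]$, it has a $\rho$-net of size at most $(e^t/\rho)^{At}$ in the distance $\mu(g\ne g')$. In the quantized model, $\ln|\cH_t|\le At\ln(et)$.
\end{lemma}

\begin{proof}
The function $h^t$ is determined by the blocks that are completed within cost $t$. These have at most $t$ inputs and units, and at most $t$ parameters. There are $2^{O(t^2)}$ choices of edges, unit types and block boundaries.

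Fix one choice and $m$ points. For a fixed point and a fixed on/off pattern of the ReLUs, each preactivation is a polynomial of degree at most $t$ in the parameters. The signs of these at most $mt2^t$ polynomials determine the true patterns, unit by unit, and hence determine $h^t$ on the points. Now (F1) with $w=t$ gives the first claim.

Suppose $N\ge3$ members of $\cH_t$ are pairwise more than $\rho$ apart. With positive probability, $\lceil2\ln N/\rho\rceil$ draws from $\mu$ separate all pairs. So $\ln N\le At\,(t+\ln(3/\rho)+\ln\ln N)$. The inequality $\ln z\le z/(2At)+\ln(2At)$ at $z=\ln N$ gives $N\le(e^t/\rho)^{A't}$. A maximal separated set is a net, which proves the second claim.

In the quantized model, describe each weight by its two endpoints and its value, and each unit by $O(1)$ further bits. This takes $O(t\ln(et))$ bits.
\end{proof}

\begin{lemma}[Table Lookup; after \cite{bmm,lupanov}]\label{lem:lookup}
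For every $y\in\{0,1\}^N$, a network of size $O(\psi(N))$ maps the binary digits of $i\in\{0,\dots,N-1\}$ to $y_i$. In the real model the input may instead be the number $i$, and the computation then keeps only $O(1)$ values at any time.
\end{lemma}

\begin{proof}
On bits, $1-u$ is negation and $\sigma(u+u'-1)$ is conjunction. So the quantized case follows from (F4).

In the real case, one unit converts the digits to $i$. Let $m=\lceil\sqrt N\rceil$, pad $y$ with zeros, and write $i=mi_1+i_2$ with $0\le i_2<m$. On integers, $\mathbf 1\{i\ge c\}=\sigma(i-c+1)-\sigma(i-c)$, so any function of $i_1$ costs $O(m)$. In this way compute $i_2$ and $u_0=\sum_{l<m}y_{mi_1+l}2^{-l-1}$. The recursion
\begin{equation}\label{eq:digits}
z_l=\sigma\big(2^p(u_l-\tfrac12)+1\big)-\sigma\big(2^p(u_l-\tfrac12)\big),\qquad u_{l+1}=2u_l-z_l,
\end{equation}
with $p=m$, gives $z_l=y_{mi_1+l}$. Output $\sum_{l<m}\sigma(z_l-|i_2-l|)$. Every sum can be accumulated one term at a time.
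\end{proof}

\begin{lemma}[Assouad's Method]\label{lem:assouad}
Fix the law of $X$ and disjoint cells of masses $w_1,\dots,w_N$. For $\omega\in\{-1,1\}^N$, let $f=\omega_i\eta_i$ on cell $i$, and let $f$ be almost surely independent of $\omega$ elsewhere. Suppose $0\le\eta_i\le\frac12$ and $nw_i\eta_i^2\le\frac14$ for all $i$. Then for every learner there is an $\omega$ for which the expected excess risk incurred on the cells is at least $\frac16\sum_iw_i\eta_i$.
\end{lemma}

\begin{proof}
Flipping $\omega_i$ changes the law of the sample by relative entropy $nw_i\eta_i\ln\frac{1+\eta_i}{1-\eta_i}\le3nw_i\eta_i^2\le\frac34$. By Pinsker's inequality, the total variation distance is at most $\frac23$. So for uniform $\omega$, the prediction at any given point of cell $i$ differs from $\omega_i$ with probability at least $\frac16$. Integrate over the cells.
\end{proof}

\section{Main Theoretical Results}

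\subsection{Generalization Bounds for Adaptive Depth}\label{sec:upper}

\begin{theorem}[Generalization Law: Upper Bound]\label{thm:upper}
There is a universal constant $A_0$ such that, for every $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all networks $h$ satisfy
\begin{equation}\label{eq:upper}
|L(h)-\hat L(h)|\le A_0\Big(\min\{\Gamma_n(q_h),\Gamma_n(\hat q_h)\}+\sqrt{\ln(e/\delta)/n}\Big).
\end{equation}
If $\hat h$ minimizes $\hat L(h)+A_0\Gamma_n(\hat q_h)$ over all networks to within $1/n$, then
\begin{equation}\label{eq:oracle}
\E L(\hat h)\le\inf_h\{L(h)+A\,\Gamma_n(q_h)\}.
\end{equation}
\end{theorem}

Neither the size nor the number of exits is restricted.

\begin{proof}
\textit{Step 1 (Decomposition by Cost):} Let $t_0=\lceil\sqrt{\ln(e/\delta)}\,\rceil$, $t_j=2^jt_0$ and $r_j=t_j^2/n$. We may assume $r_0\le1$, since \eqref{eq:upper} is trivial otherwise. With $t_{-1}=0$, define the events
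\[
E_j(h)=\{h(x)\ne y,\ t_{j-1}<C_h(x)\le t_j\},\qquad F_j(h)=\{C_h(x)>t_j\}.
\]
Let $\mathcal E_j$ be the class of all these events at level $j$. Membership of $(x,y)$ is determined by $y$, $h^{t_j}(x)$ and, for $j\ge1$, $h^{t_{j-1}}(x)$. By Lemma~\ref{lem:capacity}, $\mathcal E_j$ satisfies the hypothesis of (F2) with $\xi=e^{t_j}$ and $v=At_j$.

\textit{Step 2 (One Level):} Apply (F2) to $\mathcal E_j$ with $u=3t_j^2$ and each $\nu=2^{-i}$, $0\le i\le t_j$. In every case $w\le At_j^2$. The total failure probability is at most $\sum_j(t_j+1)e^{-3t_j^2}\le e^{-t_0^2}\le\delta$.

Each $E\in\mathcal E_j$ satisfies $PE\le\nu\le2PE+2^{-t_j}$ for one of these values of $\nu$. Hence, for all $j$ and all $E\in\mathcal E_j$,
\begin{equation}\label{eq:level}
|P_nE-PE|\le A\Big(\sqrt{r_j\,\mu E}+r_j+\sqrt{2^{-t_j}r_j}\Big)
\end{equation}
with $\mu=P$. The same bound holds with $\mu=P_n$ and a larger $A$. Indeed $\sqrt{r_jPE}\le\sqrt{r_jP_nE}+\sqrt{r_j|P_nE-PE|}$, and $A$ times the last term is at most $\frac12|P_nE-PE|+\frac12A^2r_j$.

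\textit{Step 3 (The Deep Inputs):} Fix $h$ and $\mu\in\{P,P_n\}$. Let $q(t)=\mu(C_h>t)$, and take $\tau_n$ from Lemma~\ref{lem:critical}. Let $J\ge0$ be least with $t_J\ge\tau_n$. Then
\[
|L(h)-\hat L(h)|\le\sum_{j=0}^J|P_nE_j-PE_j|+\max(PF_J,P_nF_J).
\]
We have $\mu F_J\le q(\tau_n)\le r_J$. By \eqref{eq:level}, the last term is at most $A(r_J+\sqrt{2^{-t_J}r_J})$.

\textit{Step 4 (Summation):} Level $0$ has $\sqrt{r_0\,\mu E_0}\le\sqrt{r_0}$. For $1\le j\le J$ we have $\mu E_j\le q(t_{j-1})$, so
\[
\sqrt{r_j\,\mu E_j}\le\frac4{\sqrt n}\int_{t_{j-1}/2}^{t_{j-1}}\sqrt{q(t)}\,dt.
\]
These intervals do not overlap and lie below $\tau_n$, so the sum is at most $4\Gamma_n(q)$. Next, $t_J\le\max(t_0,2\tau_n)$, so Lemma~\ref{lem:critical} gives $\sum_{j\le J}r_j\le2r_J\le2\sqrt{r_0}+8\Gamma_n(q)$. Finally, $\sum_j\sqrt{2^{-t_j}r_j}\le A/\sqrt n$. This proves \eqref{eq:upper}.

\textit{Step 5 (Oracle Inequality):} Integrating \eqref{eq:upper} over $\delta$ gives $\E\sup_h\{L(h)-\hat L(h)-A_0\Gamma_n(\hat q_h)\}\le A/\sqrt n$. So each fixed $h$ satisfies
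\[
\E L(\hat h)\le L(h)+A_0\E\Gamma_n(\hat q_h)+A/\sqrt n.
\]
Jensen's inequality, applied at each fixed $\tau$ in \eqref{eq:gamma}, gives $\E\Gamma_n(\hat q_h)\le\Gamma_n(q_h)$. Since $\Gamma_n\ge n^{-1/2}$, \eqref{eq:oracle} follows.
\end{proof}

\subsection{A Matching Lower Bound for Every Exit Distribution}\label{sec:lower}

\begin{theorem}[Generalization Law: Lower Bound]\label{thm:lower}
Let $q$ be the tail of any random variable $Z\ge1$, and let $n\ge1$. There are an input distribution on $\R$ and a finite family $\mathcal F$ of networks with the following properties.
\begin{enumerate}
\item Every $h\in\mathcal F$ satisfies $P(C_h>At)\le q(t)$ for all $t$.
\item For every learner $\hat h$, there is a label distribution whose Bayes classifier lies in $\mathcal F$ and for which $\E R(\hat h)\ge\Gamma_n(q)/72$.
\item For some label distribution, $\E\max_{h\in\mathcal F}\{L(h)-\hat L(h)\}\ge\Gamma_n(q)/72$.
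\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1 (Networks):} Choose the integer $J\ge0$ with $2^J\le\tau_n<2^{J+1}$. Draw $Z$ and set $j=\min(\lfloor\log_2Z\rfloor,J)$. Then draw $X$ uniformly from the \textit{level} $\{4^j,\dots,2\cdot4^j-1\}$. Let $p_j$ be the probability of level $j$.

For each labeling of the $J+1$ levels, build a network with one block per level. The head of block $j$ computes the labels of level $j$ by Lemma~\ref{lem:lookup}, with size $O(2^j)$. Its gate is $2\cdot4^j-1-x$. Inputs of level $j$ leave at block $j$, at cost at most $A2^j\le AZ$. This proves (1).

\textit{Step 2 (Labels):} Let $r_j=4^j/n$. Apply Lemma~\ref{lem:assouad} with every point of positive mass as a cell, and with bias $\frac12\min(1,\sqrt{r_j/p_j})$ on level $j$. For some choice of signs,
\[
\E R(\hat h)\ge\frac1{12}\sum_{j=0}^J\min\big(p_j,\sqrt{p_jr_j}\big).
\]

\textit{Step 3 (Comparison):} Let $S=\sum_j\sqrt{p_jr_j}$. Lemma~\ref{lem:critical} gives $p_J\ge\Pr(Z\ge\tau_n)\ge r_J$. So the last minimum equals $\sqrt{p_Jr_J}$, and $r_J\le S$. For $j<J$ the minimum is at least $\sqrt{p_jr_j}-r_j$, and $\sum_{j<J}r_j\le r_J/3$. Therefore $\E R(\hat h)\ge S/18$.

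For $t<2^{J+1}$ we have $\sqrt{q(t)}\le\sum_j\sqrt{p_j}\,\mathbf 1\{t<2^{j+1}\}$. Integration gives $\Gamma_n'\le2S$, and so $\Gamma_n\le4S$. This proves (2).

For (3), apply (2) to an empirical risk minimizer $\hat h$ over $\mathcal F$. Its training error is at most that of the Bayes classifier, so $\E[L(\hat h)-\hat L(\hat h)]\ge\E R(\hat h)$.
\end{proof}

\begin{remark}[Effective Depth]\label{rem:layers}
Consider layered networks of a fixed width with an exit after every layer. Then $C_h\asymp D$, with constants depending on the width and on $d$, so Theorem~\ref{thm:upper} holds with $D$ in place of $C_h$. Theorem~\ref{thm:lower} does too, once the width exceeds an absolute constant. Indeed, its networks keep $O(1)$ values at a time, a value $v$ passes through a layer as $(\sigma(v),\sigma(-v))$, and unused exits can be given the gate $-1$. Letting $\tau\to\infty$ in \eqref{eq:gamma} bounds the exit integral of $D$ by
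\[
\frac1{\sqrt n}\sum_{k\ge1}\sqrt{P(D\ge k)}.
\]
For a fixed law of $D$, $\tau_n$ tends to the essential supremum of $D$. By Lemma~\ref{lem:critical}, $\sqrt n\,\Gamma_n$ then tends to this sum. So an exit distribution guarantees the rate $n^{-1/2}$ if and only if the sum is finite.
\end{remark}

\subsection{Sample Complexity Analysis}\label{sec:sample}

\begin{corollary}[Cube-Root Law]\label{cor:cube}
For all $T\ge Ad$ and $n\ge1$,
\[
\inf_{\hat h}\ \sup_P\Big[\E L(\hat h)-\inf_{h:\,\E C_h\le T}L(h)\Big]\asymp\min\big\{1,(T^2/n)^{1/3}\big\},
\]
where the first infimum is over all learners. Thus, for small $\epsilon$, $\Theta(T^2/\epsilon^3)$ samples are necessary and sufficient. The lower bound holds for networks that use only two of their exits, with $H(D)\to0$ as $n/T^2\to\infty$.
\end{corollary}

\begin{proof}
If $\E C_h\le T$, then $q_h(t)\le T/t$. Taking $\tau=(Tn)^{1/3}$ in \eqref{eq:gamma} gives $\Gamma_n(q_h)\le3(T^2/n)^{1/3}$. Now apply \eqref{eq:oracle}.

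For the lower bound, use Theorem~\ref{thm:lower} on the first coordinate, so that the costs are at most $d+A_1Z$ for a universal $A_1$. Let $T'=T/(4A_1)$. By the assumption on $T$, we have $T'\ge1$ and $d\le T/2$.

If $n\le T'^2$, take $Z=T'$, for which $\Gamma_n=1$. Otherwise let $\tau=(T'n)^{1/3}$ and $\pi=T'/\tau=\tau^2/n$. Take $Z=\tau$ with probability $\pi$, and $Z=1$ otherwise. In both cases $\E Z\le2T'$, so $\E C_h\le T$. In the second case $\Gamma_n\ge\min(\pi,\tau\sqrt{\pi/n})=\pi=(T'^2/n)^{1/3}$. Only two levels carry mass, and $H(D)$ is at most the binary entropy of $\pi$.
\end{proof}

\begin{remark}[Expected Depth and Entropy]
In \cite{gwy} the sample complexity is stated as $O((\E[D]\,d_0+H(D))/\epsilon^2)$, where we write $d_0$ for the per-layer complexity. By Remark~\ref{rem:layers} and Corollary~\ref{cor:cube}, ReLU networks of constant width, bounded $\E[D]$ and vanishing $H(D)$ can require order $\epsilon^{-3}$ samples. That formula therefore fails for real-weight ReLU networks, for every $d_0$ determined by the size of a layer. Rare deep exits contribute little to $\E[D]$ and $H(D)$, yet they can dominate the exit integral.
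\end{remark}

\subsection{Provable Advantages of Early Exit}\label{sec:advantage}

We now ask how small the average cost can be at a given accuracy. We use the usual smoothness and margin conditions \cite{mt,at}.

\begin{assumption}[Smoothness and Margin]\label{ass:class}
Fix $s,\alpha>0$, and fix $B\ge B_0(d,s,\alpha)$. The class $\cP$ consists of all distributions on $[0,1]^d\times\{-1,1\}$ with two properties. First, $f$ lies in the unit H\"older ball: with $r=\lceil s\rceil-1$, its derivatives of order at most $r$ are bounded by $1$, and those of order $r$ are $(s-r)$-H\"older with constant $1$. Second, $P(|f(X)|\le u)\le Bu^\alpha$ for all $u>0$.
\end{assumption}

The constant $B_0$ is specified in the proof of Proposition~\ref{prop:hard}. From here on, constants may depend on $d,s,\alpha,B$ and the weight model. They depend on $K$ only when $K$ is said to be fixed.

\begin{definition}[Optimal Average Cost]
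For $K\in\{1,2,\dots,\infty\}$, let
\[
T_K(\epsilon)=\sup_{P\in\cP}\ \inf\{\E C_h(X):\ h\text{ has at most $K$ exits and }R(h)\le\epsilon\}.
\]
\end{definition}

The architecture, the weights, the router and the positions of the exits may all depend on $P$. Set
\begin{equation}\label{eq:params}
M=\epsilon^{-\frac d{s(1+\alpha)}},\qquad b=\frac{\alpha s}d,\qquad\beta=\kappa b,\qquad
\gamma_K=\frac1{1+\beta+\dots+\beta^{K-1}},\qquad\gamma_\infty=\max(1-\beta,0).
\end{equation}

\begin{theorem}[Compute Law]\label{thm:compute}
In either weight model, for every fixed $K<\infty$, and for $K=\infty$ when $\beta\ne1$,
\[
T_K(\epsilon)\asymp\psi\big(M^{\gamma_K}\big)\qquad\text{as }\epsilon\to0.
\]
When $\beta=1$, $T_\infty(\epsilon)=O(\ln(1/\epsilon))$. The upper bounds are attained by gates that threshold the confidence of the head. The lower bounds hold even if $X$ is required to have a density bounded by $16^d$.
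\end{theorem}

The exponents $\gamma_K$ decrease strictly, so $K+1$ exits are polynomially cheaper than $K$ exits. There is also a phase transition. If $\beta<1$, the largest possible speedup over static networks has order $M^b=\epsilon^{-\alpha/(1+\alpha)}$. If $\beta>1$, the average cost stays bounded as $\epsilon\to0$.

The proof uses a static approximation lemma, a construction and a hard instance. The lemma is known for real weights \cite{yarotsky,siegel}. We give one proof for both models, based on the code of Kolmogorov and Tikhomirov \cite{kt} and the median device of \cite{lu,siegel}.

\begin{lemma}[Static Approximation]\label{lem:static}
For every $f$ in the unit H\"older ball and every $m\ge1$, some network $g$ of size at most $A\psi(m)$ satisfies $|g-f|\le m^{-s/d}$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
\textit{Step 1 (Code):} Let $Q$ be a dyadic cube with side $2^{-j}$ and lowest corner $z_Q$. Write the degree-$r$ Taylor polynomial of $f$ at $z_Q$ in the variable $2^j(x-z_Q)$. Round its coefficients to multiples of $2^{-\lceil js\rceil}$, and call the result $p_Q$. Then $|f-p_Q|\le A2^{-js}$ on $Q$.

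Let $Q'$ be the parent of $Q$. In the variable of $Q$, the coefficients of $p_Q-p_{Q'}$ are multiples of $2^{-\lceil js\rceil-r}$. By equivalence of norms on polynomials of degree $r$, they have modulus at most $A2^{-js}$. So $O(1)$ bits determine $p_Q$ from $p_{Q'}$. The root polynomial also takes $O(1)$ bits.

\textit{Step 2 (Decoder):} Choose $J\ge1$ with $2^{Jd}\asymp m$ and with $|f-p_Q|\le\frac12m^{-s/d}$ on all cubes of level $J$. Choose $J'$ with $J\le J'\le AJ$ such that $f$ varies by at most $\frac12m^{-s/d}$ over sup-distance $2^{1-J'}$.

Suppose $z\in[0,1)^d$ is given by $J'$ binary digits per coordinate, and let $Q$ be its cube of level $J$. The value $p_Q(z)$ is obtained from $O(1)$ lookups in tables of length $2^{jd}$ for each $j\le J$, followed by $J^{O(1)}$ Boolean gates. Horner's rule converts the resulting digits to a real number. By Lemma~\ref{lem:lookup}, the total size is $O(\sum_{j\le J}\psi(2^{jd})+J^{O(1)})=O(\psi(m))$.

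\textit{Step 3 (Digits of the Input):} Let $p=J'+\lceil\log_2(2d+2)\rceil$. Recursion \eqref{eq:digits} returns the first $J'$ digits of any $u_0\in[0,1)$ that lies outside the intervals $(k2^{-J'}-2^{-p},\,k2^{-J'})$, $k\in\mathbb Z$. It has size $J^{O(1)}$ in both models, because multiplication by $2^{\pm p}$ takes $p$ units.

Run this recursion and the decoder on the $2d+1$ points with coordinates $\sigma(x_l-i2^{-p})$, for $i=1,\dots,2d+1$. In each coordinate, at most one value of $i$ falls in an exceptional interval. So at least $d+1$ of the copies return a value within $m^{-s/d}$ of $f(x)$, and their median does too. A sorting network computes the median with $O(1)$ units, since $\max(u,v)=u+\sigma(v-u)$ and $\min(u,v)=u-\sigma(u-v)$.
\end{proof}

\begin{proposition}[Confidence Thresholds]\label{prop:cascade}
Let $P\in\cP$ and $1=m_0\le m_1\le\dots\le m_K$. There is a $K$-exit network $h$ with
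\[
R(h)\le Bm_K^{-s(1+\alpha)/d},\qquad|h|\le A\sum_{k=1}^K\psi(m_k),\qquad\E C_h\le A\sum_{k=1}^K\psi(m_k)\,m_{k-1}^{-b}.
\]
\end{proposition}

\begin{proof}
Let $u_k=m_k^{-s/d}$. The head of block $k$ is the network $g_k$ of Lemma~\ref{lem:static}, so $|g_k-f|\le u_k$. The gate is $|g_k|-\lambda_k$, where $\lambda_k$ is the power of two in $(u_k,2u_k]$. The block has size $O(\psi(m_k))$.

If the gate fires, then $g_k$ and $f$ have the same sign. If it does not fire, then $|f|\le3u_k$. So block $k+1$ is reached with probability at most $3^\alpha Bm_k^{-b}$. The last head can differ in sign from $f$ only where $|f|\le u_K$. Hence $R(h)\le Bu_K^{1+\alpha}$.
\end{proof}

The next proposition shows that these probabilities of continuing are forced, at any prescribed set of scales at once.

\begin{proposition}[A Hard Instance]\label{prop:hard}
There is a constant $a>0$ with the following property. For any $K\ge1$ and $1\le m_1\le\dots\le m_K$, there is $P\in\cP$, with input density at most $16^d$, such that every network $h$ with $R(h)\le aK^{-1}m_K^{-s(1+\alpha)/d}$ satisfies
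\begin{equation}\label{eq:tail}
P(C_h>\theta_k)\ge\frac{m_k^{-b}}{8K}\quad\text{for }k=1,\dots,K,\qquad\text{where }\theta_k=\frac{a\,\psi(m_k)}K.
\end{equation}
The network may have any number of exits.
\end{proposition}

\begin{proof}
\textit{Step 1 (Bumps):} Fix a smooth function $\phi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. There is $a_0=a_0(d,s)\in(0,\frac12]$ such that
\[
f(x)=a_0\sum_i\omega_i\,l_i^{\,s}\,\phi\big((x-z_i)/l_i\big)
\]
lies in the unit H\"older ball, for all signs $\omega_i$ and all non-overlapping cubes with corners $z_i$ and sides $l_i\le1$. This holds because the terms have uniformly bounded H\"older norms, and at most two terms are nonzero near any pair of points. Call the concentric cube of half the side the \textit{core} of a cube.

\textit{Step 2 (Scales):} Put one positive bump on $[0,\frac12]^d$. Inside $[\frac12,1]^d$, choose non-overlapping cubes $U_1,\dots,U_K$ of side at least $K^{-1/d}/4$. If $\theta_k<1$, then \eqref{eq:tail} is trivial for this $k$, and we leave $U_k$ empty.

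Otherwise $m_k\ge\psi(m_k)\ge K/a$. For small $a$, the cube $U_k$ then contains $N_k\ge8^{-d}m_k/K$ non-overlapping cubes of side $m_k^{-1/d}$. Put a bump on each of them, and let $\mu_k$ be uniform on their cores. Let the law of $X$ give weight $m_k^{-b}/K$ to $\mu_k$. Spread the remaining mass uniformly on the core of $[0,\frac12]^d$.

The support of $\mu_k$ has volume at least $16^{-d}/K$, so the density is at most $16^d$. On this support $|f|=a_0m_k^{-s/d}$. Hence the scales on which $|f|\le u$ have total mass at most $(u/a_0)^\alpha$. On the remaining core, $f=a_02^{-s}$. So $P\in\cP$ for all choices of signs, with $B_0=(2^s/a_0)^\alpha$.

\textit{Step 3 (Signs):} Fix a nonempty scale $k$, and let $t=\lfloor\theta_k\rfloor$. By Lemma~\ref{lem:capacity}, $\cH_t$ has a $\frac18$-net under $\mu_k$ whose size has logarithm at most $AV(t)\le Aam_k/K$. Here $A$ does not depend on $a$, so this is less than $N_k/32$ for small $a$.

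Choose the signs in $U_k$ uniformly at random. For a fixed $g$, the quantity $\mu_k(g\ne\sgn f)$ is an average of $N_k$ independent variables in $[0,1]$, each of mean at least $\frac12$. By Hoeffding's inequality, it is below $\frac38$ with probability at most $e^{-N_k/32}$. A union bound over the net yields signs for which
\begin{equation}\label{eq:far}
\mu_k(g\ne\sgn f)\ge\tfrac14\qquad\text{for all }g\in\cH_t.
\end{equation}
Fix such signs at every scale.

\textit{Step 4 (Forced Continuation):} Apply \eqref{eq:far} to $g=h^t$. Since costs are integers,
\[
\tfrac14\le\mu_k(h\ne\sgn f)+\mu_k(C_h>\theta_k).
\]
Moreover $R(h)\ge a_0K^{-1}m_k^{-s(1+\alpha)/d}\,\mu_k(h\ne\sgn f)$. If $a\le a_0/8$, the hypothesis on $R(h)$ makes the first term at most $\frac18$. So the second term is at least $\frac18$, which gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
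Let $M_+=(8B)^{d/(s(1+\alpha))}M$. Any schedule with $m_K=M_+$ gives $R(h)\le\epsilon/8$ in Proposition~\ref{prop:cascade}.

\textit{Step 1 (Balanced Schedule):} Given an endpoint $M'\ge1$, let $m=(M')^{\gamma_K}$, $m_0=1$ and $m_k=m\,m_{k-1}^\beta$. Then $m_k=m^{1+\beta+\dots+\beta^{k-1}}$ is nondecreasing, $m_K=M'$, and
\begin{equation}\label{eq:balanced}
\psi(m_k)\,m_{k-1}^{-b}=m^{1/\kappa}/\ell(m_k).
\end{equation}
With $M'=M_+$, Proposition~\ref{prop:cascade} gives $T_K(\epsilon)\le AK\psi(M^{\gamma_K})$.

\textit{Step 2 (Lower Bound for $K$ Exits):} Take $M'=(a/K)^{d/(s(1+\alpha))}M$, with $a$ from Proposition~\ref{prop:hard}, and suppose $M'\ge1$. Apply that proposition to the balanced schedule. Then every $h$ with $R(h)\le\epsilon$ satisfies \eqref{eq:tail}.

Let $h$ have at most $K$ exits, at costs $c_1\le\dots\le c_K$; repeat the last cost if there are fewer exits. By \eqref{eq:tail}, $c_K>\theta_K$. Let $k$ be the least index with $c_k>\theta_k$. If $k=1$, then $\E C_h>\theta_1$. If $k>1$, then $c_{k-1}\le\theta_{k-1}$. So every input with $C_h>\theta_{k-1}$ pays at least $c_k$, and \eqref{eq:tail} gives $\E C_h\ge\theta_km_{k-1}^{-b}/(8K)$. In both cases \eqref{eq:balanced} yields
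\begin{equation}\label{eq:Klower}
T_K(\epsilon)\ge aK^{-A}M^{\gamma_K/\kappa}/\ell(M),
\end{equation}
with constants independent of $K$. If $M'<1$, then \eqref{eq:Klower} follows from $T_K\ge1$. For fixed $K$ we have $\ell(M)\asymp\ell(M^{\gamma_K})$, so the finite case is proved.

\textit{Step 3 (Unlimited Exits, $\beta\ge1$):} Let $x_k=\beta^k-1+k$ and $m_k=\min(2^{x_k},M_+)$. Stop at the first index $K$ with $m_K=M_+$. Since $x_k-\beta x_{k-1}=2\beta-1-(\beta-1)k$,
\[
\psi(m_k)\,m_{k-1}^{-b}\le A\,2^{-(\beta-1)k/\kappa}.
\]
For $\beta>1$ the sum is $O(1)$, which matches the trivial bound $T_\infty\ge1$. For $\beta=1$ the sum is $O(\ln M)$.

\textit{Step 4 (Unlimited Exits, $\beta<1$):} Let $y_i=\beta^{-i}-1+\lambda i$, with a constant $\lambda\ge1$ to be chosen. Let $K$ be least with $2^{y_K}\ge M_+$, and set $m_{K-i}=M_+2^{-y_i}$ for $0\le i<K$. Note that $m_0=1\ge M_+2^{-y_K}$. We have $\beta y_{i+1}-y_i=1-\beta+\beta\lambda-(1-\beta)\lambda i$ and $\ell(M_+)\le(1+y_i)\ell(m_{K-i})$. Therefore
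\[
\psi(m_{K-i})\,m_{K-i-1}^{-b}\le\frac{M_+^{(1-\beta)/\kappa}}{\ell(M_+)}\,(1+y_i)\,2^{(1-\beta+\beta\lambda-(1-\beta)\lambda i)/\kappa}.
\]
Fix $\lambda$ with $2^{(1-\beta)\lambda/\kappa}\ge2/\beta$. The series then converges, and $T_\infty\le A\psi(M^{1-\beta})$.

Conversely, apply Proposition~\ref{prop:hard} with the single scale $m_1=a^{d/(s(1+\alpha))}M$. Every network with $R(h)\le\epsilon$ has $\E C_h\ge\theta_1m_1^{-b}/8\asymp\psi(M^{1-\beta})$.
\end{proof}

\subsection{Explicit Constants: The Number of Exits}\label{sec:exits}

\begin{corollary}[Exits Needed for the Full Gain]\label{cor:exits}
Let $\beta\ne1$, and fix a sufficiently large constant $A_2$. The least $K$ with $T_K(\epsilon)\le A_2T_\infty(\epsilon)$ is
\[
(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{|\ln\beta|}\qquad\text{as }\epsilon\to0.
\]
\end{corollary}

\begin{proof}
The schedules in Steps 3 and 4 above use at most $\ln\ln M/|\ln\beta|+A$ exits. This gives the upper bound.

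For the lower bound, write $\gamma_K=(1-\beta)/(1-\beta^K)$. This shows that $\gamma_K-\gamma_\infty\ge|1-\beta|\,e^{-K|\ln\beta|}$. Suppose $T_K\le A_2T_\infty$. Then \eqref{eq:Klower} and $T_\infty\le AM^{\gamma_\infty/\kappa}$ give
\[
e^{-K|\ln\beta|}\ln M\le A(\ln K+\ln\ln M).
\]
The least such $K$ is $O(\ln\ln M)$, so it satisfies $K|\ln\beta|\ge\ln\ln M-\ln\ln\ln M-A$. Finally, $\ln\ln M=\ln\ln(1/\epsilon)+O(1)$.
\end{proof}

\subsection{Extension to Learned Routing}\label{sec:learned}

Theorem~\ref{thm:compute} lets the network depend on $P$. We now learn it from data. For networks $h$ and $g$, let $\rho(h,g)=P(h\ne g)$ and $\hat\rho(h,g)=P_n(h\ne g)$. Define
\begin{align*}
r_h&=A_3\big(V(|h|)+\ln^2(en)+\ln(1/\delta)\big)/n,\\
\Delta(h,g)&=\hat L(h)-\hat L(g)+\sqrt{\hat\rho(h,g)}\,\big(\sqrt{r_h}-\sqrt{r_g}\big)+2(r_h-r_g),
\end{align*}
where $A_3$ is a large constant that depends only on the weight model. Note that $\Delta(g,h)=-\Delta(h,g)$.

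\begin{algorithm}[t]
\caption{Cheapest Admissible Network}
\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE Sample, accuracy $\epsilon$, confidence $\delta$, exit limit $K\le\infty$
\STATE Call a network $h$ \textit{admissible} if it has at most $K$ exits and $\Delta(h,g)\le\epsilon/4$ for every network $g$.
\STATE Let $U(h)=\frac2n\sum_{i=1}^nC_h(x_i)+|h|\,r_h$.
\STATE Return an admissible $\hat h$ that minimizes $U$, or any network if none is admissible.
\end{algorithmic}
\end{algorithm}

The minimum in Algorithm~\ref{alg:select} exists, because $U$ takes finitely many values below any bound. Let
\[
n^*(\epsilon)=\epsilon^{-(2+\alpha+d/s)/(1+\alpha)}=M^{1+b+2s/d}.
\]

\begin{theorem}[Optimal Samples and Optimal Cost]\label{thm:learn}
Fix $K<\infty$, or let $K=\infty$ with $\beta\ne1$. Let $\epsilon$ be small and $n\ge An^*(\epsilon)(1+\ln(1/\delta)/M)$. For every $P\in\cP$, with probability at least $1-\delta$, Algorithm~\ref{alg:select} returns a network with
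\[
R(\hat h)\le\epsilon\qquad\text{and}\qquad\E_XC_{\hat h}(X)\le A\,T_K(\epsilon).
\]
Conversely, if $n\le an^*(\epsilon)$, then every learner, whatever its output, has excess risk above $\epsilon$ with probability at least $\frac1{12}$ on some $P\in\cP$.
\end{theorem}

The algorithm does not use $s$, $\alpha$ or $B$.

\begin{proof}
\textit{Step 1 (Deviations):} Fix sizes $|h|=t$ and $|g|=t'$. Consider the events $\{h(x)\ne y=g(x)\}$, $\{g(x)\ne y=h(x)\}$, $\{h\ne g\}$, and $\{C_h>\tau\}$ for integers $\tau<t$. By Lemma~\ref{lem:capacity}, the logarithm of their number of traces on $2n$ points is at most $A(V(t)+V(t')+\ln^2(en))$. Apply (F3) with confidence parameter $\delta2^{-t-t'}$. For large $A_3$ we have $\eta^2\le(r_h+r_g)/4$. So, with probability at least $1-\delta$, all $h$ and $g$ satisfy
\begin{gather}
\big|\hat L(h)-\hat L(g)-L(h)+L(g)\big|\le\sqrt{\hat\rho\,r_h}+\sqrt{\hat\rho\,r_g}+r_h+r_g,\qquad\hat\rho\le2\rho+r_h+r_g,\label{eq:pair}\\
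q_h\le2\hat q_h+r_h,\qquad\hat q_h\le2q_h+r_h.\label{eq:tails}
\end{gather}
The second inequality in \eqref{eq:pair} gives $2\sqrt{\hat\rho\,r_g}\le3\sqrt{\rho\,r_g}+r_h+3r_g$. Combining this with the first inequality,
\begin{equation}\label{eq:test}
\Delta(h,g)\ge R(h)-R(g)-3\sqrt{\rho(h,g)\,r_g}-6r_g.
\end{equation}
Integrating \eqref{eq:tails} over $[0,|h|]$ gives
\begin{equation}\label{eq:cost}
\E C_h\le U(h)\le4\,\E C_h+3|h|\,r_h.
\end{equation}

\textit{Step 2 (Comparator):} Let $h^*$ be the network built in the proof of Theorem~\ref{thm:compute}. It satisfies $R(h^*)\le\epsilon/8$ and $\E C_{h^*}\le A\psi(M^{\gamma_K})$. It also satisfies $|h^*|\le A\psi(M)$. This is clear for fixed $K$. For $K=\infty$ it holds because $m_1,m_2,\dots$ at least double at every step but the last. Hence $V(|h^*|)\le AM$.

Put $u=\epsilon^{1/(1+\alpha)}$, so that $n^*=M/(\epsilon u)$. For small $\epsilon$ we have $\ln^2(eAn^*)\le M$, and $\ln^2(en)/n$ decreases for $n\ge3$. So the assumption on $n$ gives $r_{h^*}\le a_1\epsilon u$, where $a_1\le1$ can be made as small as we wish by increasing $A$.

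\textit{Step 3 (Accuracy):} Assumption~\ref{ass:class} gives $P(h\ne\sgn f)\le Bu^\alpha+R(h)/u$ for every $h$. Hence $u\,\rho(h,h^*)\le(2B+1)\epsilon+R(h)$. For small $a_1$,
\[
3\sqrt{\rho(h,h^*)\,r_{h^*}}+6r_{h^*}\le3\sqrt{a_1\epsilon\big((2B+1)\epsilon+R(h)\big)}+6a_1\epsilon\le\frac{R(h)}2+\frac\epsilon8.
\]
So \eqref{eq:test} gives $\Delta(h,h^*)\ge R(h)/2-\epsilon/4$ for all $h$. By antisymmetry, $h^*$ is admissible. The same inequality shows that every admissible $h$ has $R(h)\le\epsilon$.

\textit{Step 4 (Cost):} By \eqref{eq:cost}, $\E C_{\hat h}\le U(h^*)\le4\,\E C_{h^*}+3|h^*|r_{h^*}$. Since $r_{h^*}\le u^\alpha=M^{-b}$, the last term is at most $AM^{(1-\beta)/\kappa}/\ell(M)$. This is at most $A\psi(M^{\gamma_K})$, because $1-\beta\le\gamma_K\le1$. Now apply the lower bound of Theorem~\ref{thm:compute}.

\textit{Step 5 (Converse):} Use the distributions from Steps 1 and 2 of Proposition~\ref{prop:hard}, with one scale and arbitrary signs. Choose $m_1\asymp M$ so that $a_0m_1^{-s(1+\alpha)/d}=12\epsilon$. Each core has mass at most $8^dm_1^{-1-b}$ and bias $a_0m_1^{-s/d}$. So Lemma~\ref{lem:assouad} applies when $n\le an^*$. For some signs, the excess risk on the cores has mean at least $2\epsilon$, and it never exceeds $12\epsilon$. It therefore exceeds $\epsilon$ with probability at least $\frac1{12}$.
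\end{proof}

\section{Worked Examples}

This section evaluates the formulas above. It reports no experiments.

\textbf{Geometric Exits.} In the layered setting of Remark~\ref{rem:layers}, suppose each layer releases a fraction $\pi$ of the inputs that reach it. Then $\E[D]=1/\pi$, and the effective depth is $1/(1-\sqrt{1-\pi})\le2\,\E[D]$. For such light tails, the expected depth does replace the maximal depth.

\textbf{Polynomial Exits.} Let $q(t)=t^{-\nu}$ for $t\ge1$. Lemma~\ref{lem:critical} gives
\[
\Gamma_n\asymp n^{-\nu/(2+\nu)}\ \ (\nu<2),\qquad\Gamma_n\asymp n^{-1/2}\ln n\ \ (\nu=2),\qquad\Gamma_n\asymp n^{-1/2}\ \ (\nu>2).
\]
For $1<\nu<2$ the mean is finite, yet the worst-case rate is polynomially slower than $n^{-1/2}$.

\textbf{Cost Exponents (Table~\ref{tab:exponents}).} The second exit gives the largest gain. The total gain in the exponent is a small fraction of it when $d$ is large compared with $\alpha s$.

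\begin{table}[t]
\caption{Exponent of $1/\epsilon$ in $T_K(\epsilon)$, for Margin Exponent $\alpha=1$}
\label{tab:exponents}
\centering
\begin{tabular}{@{}cclccccc@{}}
\toprule
$d$&$s$&\textbf{Weights}&$\beta$&$K=1$&$K=2$&$K=3$&$K=\infty$\\
\midrule
8&1&quantized&$1/8$&$4$&$32/9$&$256/73$&$7/2$\\
4&2&quantized&$1/2$&$1$&$2/3$&$4/7$&$1/2$\\
4&2&real&$1$&$1/2$&$1/4$&$1/6$&$0$\\
2&4&quantized&$2$&$1/4$&$1/12$&$1/28$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Samples versus Compute.} We have $\epsilon^2n^*(\epsilon)=M^{1-b}$. For quantized weights and $\alpha s<d$, Theorems \ref{thm:compute} and~\ref{thm:learn} therefore give
\[
n^*(\epsilon)\asymp\frac{T_\infty(\epsilon)\ln T_\infty(\epsilon)}{\epsilon^2}.
\]
The numerator is the order of the number of bits that describe a network of the optimal average cost. So a formula of the shape proposed in \cite{gwy} does hold here, as a relation between the optimal sample size and the optimal inference cost.

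\section{Related Work}

\textbf{Early-Exit Networks.} Cascades that release easy inputs first were popularized by Viola and Jones \cite{viola}, and their neural versions include \cite{branchynet,bolukbasi,calm}. Blanchard and Geman \cite{bg} optimize coarse-to-fine testing when the cost and power of the available tests are given. In Theorem~\ref{thm:compute} that tradeoff is derived, and the optimum is over all networks. Other theory concerns risk control for a trained network \cite{jazbec} and optimal control of residual networks \cite{turnpike}. The question of replacing maximal depth by a statistic of the exit distribution is taken from \cite{gwy}. We know of no earlier matching bounds on the average cost of early-exit networks.

\textbf{Generalization Theory.} The quadratic capacity of real-weight networks and the bit-extraction method come from \cite{gj,bmm,bhlm}. The closest precedents for Theorem~\ref{thm:upper} are bounds for decision trees \cite{golea} and deep cascades \cite{desalvo}, which weight each node by the fraction of the data that reaches it. Our decomposition by cost resembles chaining with brackets \cite{ossiander}. The new points are the exact functional for networks with shared features and learned gates, and its optimality for every exit distribution.

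\textbf{Approximation Theory.} Optimal static rates for ReLU networks are established in \cite{yarotsky,lu,siegel} and, most recently, in \cite{nagler}. The case $K=1$ of Theorem~\ref{thm:compute} follows from known methods. The cases $K\ge2$ are the subject of this paper.

\textbf{Adaptive Statistical Procedures.} The sample size $n^*$ is the rate of Audibert and Tsybakov under their mild density assumption \cite{at}. Refining an estimate only where its sign is uncertain is standard in active learning \cite{minsker}. Schedules like \eqref{eq:balanced}, the first-crossing argument for them, and doubly logarithmic numbers of rounds appear in batched bandits \cite{perchet,gao}. The pairwise tests in Algorithm~\ref{alg:select} follow relative risk bounds \cite{catoni} and $\rho$-estimation \cite{baraud}.

\section{Discussion and Conclusion}

\textbf{Theoretical Implications.} The average cost of a network is the integral of its exit tail $q$. Its statistical complexity, with real weights, is the truncated integral of $\sqrt q$. The two are comparable for geometric tails and can be far apart for heavy ones. On the class $\cP$, exits do not lower the minimax sample size, which has order $n^*$ for every $K$. They lower the cost at which that accuracy is delivered.

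\textbf{Practical Implications.} In the worst case over $\cP$, a learned router improves on confidence thresholds by at most a constant factor. A few exits give almost all of the gain. They should be placed so that each block contributes about equally to the average cost, as in \eqref{eq:balanced}.

\textbf{Limitations.} (1) For $\beta=1$ and unlimited exits we prove only $1\le T_\infty(\epsilon)\le A\ln(1/\epsilon)$. (2) Remark~\ref{rem:layers} does not determine the dependence on the width, where even the static VC dimension has a logarithmic gap \cite{bhlm,nagler}. (3) The results are worst-case statements for binary classification, and Theorem~\ref{thm:lower} uses weights of unbounded precision. (4) Algorithm~\ref{alg:select} is a statistical procedure, and we do not claim that it runs efficiently.

\textbf{Conclusion.} The exit integral determines when real-weight ReLU early-exit networks generalize. On smooth problems, the single parameter $\beta$ determines how much computation they save and how many exits they need. Optimal sample size and optimal inference cost can be attained together.

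\textbf{Future Work.} Natural next cases are the critical line $\beta=1$, input densities bounded away from zero, and sequence models in which one token's deep computation affects later tokens.

\end{document}
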